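# Learning over Constrained Output: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bound of Punyakanok, Roth, Yih and Zimak for linear classifiers trained with inference under output constraints. The proof adds a few fresh examples to the training set and asks that a bad classifier be wrong on *all* of them. Independence bounds the probability of this event from below, and a count of subsets bounds it from above. No concentration inequality, exponential moment or Sauer lemma is used. The same argument also proves their bound for local classifiers and the general VC bound that they quote.

## 1 Introduction

Many prediction tasks ask for several labels at once and permit only certain combinations. A program that marks phrases in a sentence, for instance, may not return two that overlap. A learner can ignore such constraints until test time, or it can enforce them during training.

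[Punyakanok *et al.*, 2005] compare these strategies by means of generalization bounds. Their main formal result, Corollary 6.4, concerns $c$ binary outputs with $d$ features each, under arbitrary constraints. It says that, with probability at least $1-\delta$, a constrained linear classifier that fits $m$ random examples has error

$$\epsilon\le\sqrt{\frac{32\,\bigl(cd\log(em/(cd))+c^2d+\log(4/\delta)\bigr)}{m}}.\tag{1}$$

Their proof sketch counts the cells of a hyperplane arrangement and imports the probabilistic part from [Anthony and Bartlett, 1999].

Three kinds of argument are relevant to that part. The first is double sampling [Vapnik and Chervonenkis, 1971; Haussler and Welzl, 1987; Blumer *et al.*, 1989], including versions with samples of unequal size [Komlós *et al.*, 1992; Leboeuf *et al.*, 2021]. It needs a binomial tail or median estimate to show that a bad classifier makes many mistakes on a second sample, and then a permutation argument.

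The second uses exponential moments [Catoni, 2004; Portier, 2026]. The shortest earlier proof we know for consistent classifiers is that of inequality (4) in [Portier, 2026]. It applies Markov's inequality to an exponential, introduces a second sample through Jensen's inequality, and averages over random swaps between the samples. Classifiers with training mistakes are treated there separately, using a convexity lemma and a sub-Gaussian estimate.

The third is sample compression [Daniely and Shalev-Shwartz, 2014]. It applies to a specially chosen classifier, so it does not give (1) for every classifier that fits the data.

In this paper we keep the second sample and change what is asked of it. Let $p$ be the probability that some classifier with error at least $\gamma$ fits the training set. That classifier is wrong on all of $t$ fresh examples with probability at least $\gamma^t$. Its mistakes then form one particular $t$-element subset of the $m+t$ examples, and all such subsets are alike. If at most $N$ subsets can be sets of mistakes, it follows that

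$$p\,\gamma^t\binom{m+t}{t}\le N.\tag{2}$$

This is all the probability theory that (1) needs. Allowing $k$ training mistakes only multiplies the right side by $\binom{k+t}{t}$.

The use of a second sample and its symmetry is due to Vapnik and Chervonenkis. Reading a power of a probability as an event about fresh points is familiar from random polytopes [Efron, 1965; Buchta, 2005]. For a single sum of indicators, tail bounds are derived from subsets on which every indicator equals one in [Schmidt *et al.*, 1995; Impagliazzo and Kabanets, 2010]. Our contribution is to combine these ideas into a proof for a whole class of classifiers. The geometric count is classical, and we include its proof.

Sections 2 and 3 describe the classifiers and how they are learned. Section 4 contains all the proofs. The proof of (1) consists of Theorem 4.2, Lemma 4.3 and Corollary 4.6.

## 2 Background

An input is a tuple $\mathbf x=(\mathbf x_1,\dots,\mathbf x_c)$ of vectors in $\mathbb R^d$, and an output is a vector $\mathbf y\in\{0,1\}^c$. The constraints are given by an arbitrary nonempty set $\mathcal C\subseteq\{0,1\}^c$ of legal outputs. A weight vector $\mathbf w=(\mathbf w_1,\dots,\mathbf w_c)\in\mathbb R^{cd}$ defines the *global classifier*

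$$h_{\mathbf w}(\mathbf x)=\operatorname*{argmax}_{\mathbf y'\in\mathcal C}\ \sum_{i=1}^c y'_i\,\mathbf w_i\cdot\mathbf x_i.\tag{3}$$

Ties are resolved by any fixed rule that depends on $\mathbf x$ and the set of maximizers. The rule may abstain, which counts as a mistake. This covers the convention that the correct output must win strictly.

A *local classifier* predicts one bit $y_i$ from the sign of $\mathbf w_i\cdot\mathbf x_i$, or of $\mathbf w_i\cdot\mathbf x_i+\theta_i$ if thresholds are allowed.

## 3 Learning

The learner receives $m\ge1$ independent examples from an unknown distribution and selects a classifier from a class $\mathcal H$. We write $\epsilon(h)$ for the probability that $h$ errs on a fresh example and $\hat\epsilon(h)$ for its fraction of training mistakes. We set $\epsilon_{\rm opt}=\inf_{h\in\mathcal H}\epsilon(h)$. Logarithms are natural and $0<\delta<1$. As usual, the events considered are assumed to be measurable.

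**Learning Local Classifiers:** Each bit is a separate problem, which need not be linearly separable. We therefore compare an arbitrary minimizer of $\hat\epsilon$ with $\epsilon_{\rm opt}$.

**Learning Global Classifiers:** Training with inference, for example by the Perceptron algorithm of [Collins, 2002], seeks a classifier (3) that is *consistent*, meaning $\hat\epsilon(h_{\mathbf w})=0$. A prediction is a mistake if any of its bits is wrong. Punyakanok *et al.* assume global separability, which ensures that a consistent classifier exists. Our bound holds for all consistent classifiers simultaneously, under any distribution.

## 4 Generalization Bounds

### 4.1 Counting

We measure a class by the sets of examples on which its members fail.

**Definition 4.1 (Error Sets)** *Given $n$ labeled examples, the* error set *of $h$ is the set of indices $j\in\{1,\dots,n\}$ such that $h$ errs on example $j$. Let $N(n)$ be the maximum, over all lists of $n$ examples, of the number of distinct error sets of members of $\mathcal H$.*

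The function $N$ is nondecreasing. It is at most the usual growth function $\mathcal N_{\mathcal H}$, which counts vectors of predictions, because the predictions determine the mistakes.

**Theorem 4.2** *Let $t\ge1$ be an integer, $0\le k\le m$ and $\gamma>0$. Let $p$ be the probability that some $h\in\mathcal H$ with $\epsilon(h)\ge\gamma$ makes at most $k$ training mistakes. Then*

$$p\le N(m+t)\left(\frac{k+t}{(m+t)\,\gamma}\right)^{t}.$$

**Proof:** Rounding down, we may take $k$ to be an integer. Append $t$ fresh examples to the training set. Call a set of $t$ indices *covered* if it lies inside an error set of size at most $k+t$. The examples are i.i.d., so every set of $t$ indices is covered with the same probability $q$. There are never more than $N(m+t)\binom{k+t}{t}$ covered sets, and their expected number is $q\binom{m+t}{t}$. Hence

$$q\le N(m+t)\prod_{j=0}^{t-1}\frac{k+t-j}{m+t-j}\le N(m+t)\left(\frac{k+t}{m+t}\right)^t.$$

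Now fix a training set for which an $h$ as in the statement exists. With probability $\epsilon(h)^t\ge\gamma^t$, this $h$ errs on every fresh example, and then the last $t$ indices are covered. Thus $q\ge p\gamma^t$. ■

To bound $N$ for linear classifiers, we insert hyperplanes one at a time. This induction goes back to Schläfli; see also [Cover, 1965]. We record zero as a sign in order to handle ties.

**Lemma 4.3** *Let $D\ge1$ be an integer and $M\ge D/2$ a real number. A list of at most $M$ linear forms on $\mathbb R^D$ takes at most $(2eM/D)^D$ different sign vectors, with signs in $\{-,0,+\}$.*

**Proof:** Fix $0<s\le1$. We show by induction on $n$ that $n$ forms on a space of any dimension $r\ge0$ take at most $(1+2s)^ns^{-r}$ sign vectors. This is clear for $n=0$, and adding a zero form does not change the count.

The sign vectors of $n$ forms partition the space into convex cells. A new nonzero form splits a cell into at most three parts. By convexity, it splits only cells that meet its kernel. These cells correspond to the sign vectors of the old forms on the kernel, which has dimension $r-1$. The new count is therefore at most

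$$(1+2s)^ns^{-r}+2(1+2s)^ns^{-(r-1)}=(1+2s)^{n+1}s^{-r}.$$

Finally take $r=D$ and $s=D/(2M)$, and use $(1+2s)^M\le e^{D}$. ■

### 4.2 Local Classifiers

The next two corollaries recover Theorem 6.2 and Corollary 6.3 of [Punyakanok *et al.*, 2005], the former with 16 in place of 32. Neither is needed for (1).

**Corollary 4.4** *For any class $\mathcal H$, with probability at least $1-\delta$, every minimizer $h$ of $\hat\epsilon$ satisfies*

$$\epsilon(h)\le\epsilon_{\rm opt}+\sqrt{\frac{16\,(\log N(2m)+\log(4/\delta))}{m}}.$$

**Proof:** Let $L=\log(4N(2m)/\delta)>1$. We may assume $16L<m$, since otherwise the bound is trivial. Put $t=\lfloor\sqrt{mL}\rfloor$ and $u=t/m$. Then $1\le t\le m$ and $tu\ge L-2\sqrt{L/m}\ge L-\frac12$. For every fixed real $a$,

$$\Pr\bigl[\exists h:\ \hat\epsilon(h)\le a,\ \epsilon(h)\ge a+2u\bigr]\le N(2m)e^{-tu}\le\delta/2.\tag{4}$$

Indeed, the event is empty unless $0\le a\le1-2u$. In that range, apply Theorem 4.2 with $k=am$ and $\gamma=a+2u$, and use $(a+u)/(a+2u)\le1-u\le e^{-u}$.

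Fix $g\in\mathcal H$. The proof of Theorem 4.2 works equally well with successes in place of mistakes. Applied in this way to the class $\{g\}$, with the same $t$ and with $a=1-\epsilon(g)-2u$, inequality (4) gives

$$\Pr[\hat\epsilon(g)\ge\epsilon(g)+2u]\le\delta/2.$$

Now apply (4) to $\mathcal H$ with $a=\epsilon(g)+2u$. With probability at least $1-\delta$, every minimizer $h$ has $\hat\epsilon(h)\le\hat\epsilon(g)\le a$ and hence $\epsilon(h)\le\epsilon(g)+4u$. The events defined by this last inequality are nested as $\epsilon(g)$ decreases to $\epsilon_{\rm opt}$, so the probability bound passes to the limit. Finally, $4u\le\sqrt{16L/m}$. ■

**Corollary 4.5** *Let $\mathcal H$ be the class of local classifiers on $\mathbb R^d$, with or without thresholds, and let $m\ge d$. With probability at least $1-\delta$, every minimizer $h$ of $\hat\epsilon$ satisfies*

$$\epsilon(h)\le\epsilon_{\rm opt}+\sqrt{\frac{32\,(d\log(em/d)+\log(4/\delta))}{m}}.$$

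**Proof:** The bound is trivial for $m\le32d$, so we may assume $v=em/d\ge16$. The prediction on an example is determined by the sign of one linear form on $\mathbb R^{d+1}$. By Lemma 4.3,

$$N(2m)\le\left(\frac{4em}{d+1}\right)^{d+1}\le4v^{2d}.$$

The last step is an equality for $d=1$. For $d\ge2$ it follows from $(4v)^{d+1}\le4v^{3d/2+1}$. Thus $\log(4N(2m)/\delta)\le2(d\log v+\log(4/\delta))$, and Corollary 4.4 applies. ■

### 4.3 Global Classifiers

The main bound follows from Lemma 4.3 and the case $k=0$ of Theorem 4.2.

**Corollary 4.6** *Let $\mathcal H$ be the class of global classifiers (3), let $me^c\ge cd$, and put*

$$B=cd\log\frac{em}{cd}+c^2d+\log\frac4\delta.$$

*With probability at least $1-\delta$, every consistent $h\in\mathcal H$ satisfies*

$$\epsilon(h)\le\min\left\{1,\frac{9B}{m}\right\}\le\sqrt{\frac{9B}{m}}.$$

*In particular, (1) holds.*

**Proof:** Write $D=cd$ and $A=D\log(e\cdot me^c/D)$. Then $A\ge D$ and $B=A+\log(4/\delta)$.

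An example $(\mathbf x,\mathbf y)$ with $\mathbf y\notin\mathcal C$ is a mistake for every classifier. For $\mathbf y\in\mathcal C$, consider the linear forms

$$\mathbf w\mapsto\sum_{i=1}^c(y_i-y'_i)\,\mathbf w_i\cdot\mathbf x_i,\qquad\mathbf y'\in\mathcal C.$$

If one of them is negative, $h_{\mathbf w}$ errs. Otherwise, those that vanish identify the maximizers in (3), and hence the prediction. So the error set on $2m$ examples is determined by the signs of at most $2m2^c\le2me^c$ forms. Lemma 4.3 gives

$$N(2m)\le4^De^A\le e^{3A}.$$

We may assume $9B<m$. Apply Theorem 4.2 with $k=0$, $\gamma=9B/m$ and $t=\lfloor3B\rfloor$, so that $1\le t\le m$. The probability that some consistent classifier has error at least $\gamma$ is at most

$$e^{3A}\,3^{-t}\le e^{3A-3B+1}=e\,(\delta/4)^3<\delta.\qquad■$$

The conditions on $m$ in Corollaries 4.5 and 4.6 lose nothing relative to the original arguments. The estimates $(em/d)^d$ and $(em2^c/(cd))^{cd}$ used there presuppose $m\ge d$ and $m2^c\ge cd$. Some condition is necessary: for $c=m=1$ and large $d$, the expression under the root in (1) is negative.

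The faster rate $B/m$ is already known up to constants; see the discussion in [Daniely and Shalev-Shwartz, 2014]. We have not optimized constants, and the method of [Portier, 2026] gives smaller ones in the consistent case.

## 5 Conclusion

We derived all three generalization bounds of [Punyakanok *et al.*, 2005], with their constants or better, from one double count and one induction on hyperplanes. The simplification comes from requiring a mistake on every fresh example. That event is rare, but its probability is an exact power, so no tail estimate is needed.

Their Claim 4.1, about which training strategy performs better, is an informal claim supported by experiments and by a comparison of these upper bounds. We have proved the bounds and make no further assertion about that claim.

## References

[Anthony and Bartlett, 1999] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

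[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[Buchta, 2005] C. Buchta. An identity relating moments of functionals of convex hulls. *Discrete & Computational Geometry*, 33:125–142, 2005.

[Catoni, 2004] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*, 2002.

[Cover, 1965] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14(3):326–334, 1965.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proceedings of COLT*, 2014.

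[Efron, 1965] B. Efron. The convex hull of a random set of points. *Biometrika*, 52:331–343, 1965.

[Haussler and Welzl, 1987] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[Impagliazzo and Kabanets, 2010] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *Proceedings of APPROX-RANDOM*, 2010.

[Komlós *et al.*, 1992] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

[Leboeuf *et al.*, 2021] J.-S. Leboeuf, F. LeBlanc, and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.

[Portier, 2026] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[Punyakanok *et al.*, 2005] V. Punyakanok, D. Roth, W. Yih, and D. Zimak. Learning and inference over constrained output. In *Proceedings of IJCAI*, 2005.

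[Schmidt *et al.*, 1995] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff-Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2):223–250, 1995.

[Vapnik and Chervonenkis, 1971] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.
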